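\documentclass{amsart}
\usepackage{amsmath,amssymb,bm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Id}{\mathsf{Id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\trace}{\mathrm{trace}}
\newcommand{\SPSD}{\mathrm{SPSD}}
\newcommand{\dWas}{\mathrm{W}_2}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Ch}{\widehat{\mathbf{C}}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title[The trace bound for shallow Gaussian processes]
{A short proof of the trace bound for shallow Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

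\begin{document}

\begin{abstract}
Gaussian random fields with a random covariance matrix are expensive to sample,
and a common remedy is to replace the covariance by a matrix of low rank.
Kressner, Latz, Massei and Ullmann showed that the squared Wasserstein error of
this replacement is at most the expected trace of the residual, whenever the
residual is positive semidefinite. We prove their theorem in a few lines, by
adding to an approximate sample the Gaussian noise that it lacks. The proof
needs no matrix inequality and no theorem on optimal transport, and it removes
the moment assumption of the original statement. The same random variables
show exactly when the bound is attained.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Gaussian processes are a standard model for unknown functions in statistics and
uncertainty quantification. Often the covariance is itself uncertain, for
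instance through its correlation length. One then samples in two stages, first
the parameters and then the Gaussian process that they determine. Following
\cite{KLMU}, we call the result a \emph{shallow Gaussian process}.

After discretization, the model consists of a probability space
$(\Theta,\mathcal A,\mu')$ of parameters and a measurable map
$\Cb:\Theta\to\SPSD(n)$ into the \emph{symmetric positive semidefinite} (SPSD)
$n\times n$ matrices. To save work, one samples with a cheaper measurable map
$\Ch:\Theta\to\SPSD(n)$ in place of $\Cb$. The exact and the approximate law on
$\R^n$ are the \emph{hierarchical measures}
\begin{equation}\label{eq:measures}
\mu:=\int_\Theta \N(0,\Cb(\bt))\,\mu'(\mathrm d\bt),\qquad
\widehat\mu:=\int_\Theta \N(0,\Ch(\bt))\,\mu'(\mathrm d\bt).
\end{equation}

For a single covariance matrix, \emph{adaptive cross approximation} (ACA), also
known as pivoted Cholesky factorization, gives a low-rank approximation whose
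error is monitored through the trace of the residual \cite{HPSch,HPSie}.
Kressner, Latz, Massei and Ullmann \cite{KLMU} extended ACA to parameterized
families. They certified its output by their main theorem
\cite[Theorem 2.6]{KLMU}: if the residual $\Rb:=\Cb-\Ch$ is SPSD almost
everywhere and $\mu$ has a finite second moment, then
\begin{equation}\label{eq:bound}
\dWas(\mu,\widehat\mu)\le
\left(\int_\Theta\trace(\Rb(\bt))\,\mu'(\mathrm d\bt)\right)^{1/2}.
\end{equation}
Their proof, the only written one that we know, computes the transport cost on
a family of Gaussian mixtures in $\R^{2n}$ and then exhibits a good admissible
member.

Our purpose is to give a simpler proof of \eqref{eq:bound}. An approximate
sample becomes an exact one when noise with covariance $\Rb(\bt)$ is added to
it, and the right-hand side of \eqref{eq:bound} is the root mean square of this
noise. The device is classical. Jourdain and Pag\`es \cite[Lemma 1.12]{JP},
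among others, use it to compare two Gaussian measures in the convex order, and
it gives the usual bound on the distance between a measure and its
mollification \cite[Lemma 7.1.10]{AGS}. Moreover, the coupling that it produces
is the one finally selected in \cite{KLMU}. We claim neither the device nor the
coupling. What we add is that a direct construction, with the random parameter
included from the start, makes the intermediate steps unnecessary. This has two
further benefits:
\begin{itemize}
\item the bound \eqref{eq:bound} holds with no moment assumption;
\item the sufficient condition for equality in \cite[Corollary 2.4]{KLMU},
which concerns a fixed parameter, extends to a necessary and sufficient
condition for a random parameter.
\end{itemize}

Section~\ref{sec:error} contains the complete proof and compares it with other
routes to \eqref{eq:bound}. Section~\ref{sec:tight}, on which the proof does
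not depend, treats the case of equality. Section~\ref{sec:concl} concludes.

\section{Error analysis}\label{sec:error}

From optimal transport we use only the definition of the distance.

\begin{definition}[Wasserstein]\label{def:W}
For probability measures $\nu,\widehat\nu$ on $\R^n$, set
\[
\dWas(\nu,\widehat\nu)^2:=\inf\,\E\norm{X_1-X_2}_2^2\in[0,\infty].
\]
The infimum runs over all \emph{couplings}, that is, over all pairs of random
vectors $X_1\sim\nu$ and $X_2\sim\widehat\nu$ on a common probability space.
\end{definition}

\subsection{The fixed-parameter case}
We need two textbook facts about Gaussian vectors, which we verify for
completeness.

\begin{lemma}\label{lem:gauss}
Let $\widehat C,R\in\SPSD(n)$, and let $\xi,\eta\sim\N(0,\Id_n)$ be
independent. Then
\[
\widehat C^{1/2}\xi+R^{1/2}\eta\sim\N(0,\widehat C+R),\qquad
\E\norm{R^{1/2}\eta}_2^2=\trace(R).
\]
\end{lemma}

\begin{proof}
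The sum is the image of the standard Gaussian vector $(\xi,\eta)$ under
$L=[\widehat C^{1/2},R^{1/2}]$, and $LL^T=\widehat C+R$. Moreover,
$\E[\eta^TR\eta]=\sum_{i,j}R_{ij}\E[\eta_i\eta_j]=\trace(R)$.
\end{proof}

\subsection{The random-parameter case}
We now let the parameter be random and keep the same $\xi$ and $\eta$.

\begin{theorem}\label{thm:main}
Let $\mu,\widehat\mu$ be given by \eqref{eq:measures}, and suppose that
$\Rb(\bt)=\Cb(\bt)-\Ch(\bt)$ is SPSD for $\mu'$-a.e.\ $\bt\in\Theta$. Then
\eqref{eq:bound} holds.
\end{theorem}

\begin{proof}
Take independent $\bt\sim\mu'$ and $\xi,\eta\sim\N(0,\Id_n)$, and put
\begin{equation}\label{eq:YZ}
Y:=\Ch(\bt)^{1/2}\xi,\qquad Z:=\Rb(\bt)^{1/2}\eta .
\end{equation}
These vectors are defined almost surely, and they are measurable because the
square root is continuous on $\SPSD(n)$. Given $\bt$, we have
$Y\sim\N(0,\Ch(\bt))$ and, by Lemma~\ref{lem:gauss}, $Y+Z\sim\N(0,\Cb(\bt))$.
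Hence $Y\sim\widehat\mu$ and $Y+Z\sim\mu$. Definition~\ref{def:W}, Tonelli's
theorem and the lemma now give
\[
\dWas(\mu,\widehat\mu)^2\le\E\norm{Z}_2^2
=\int_\Theta\trace(\Rb(\bt))\,\mu'(\mathrm d\bt).\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} is \cite[Theorem 2.6]{KLMU} without the hypothesis
$\int\norm{x}_2^2\,\mu(\mathrm dx)<\infty$. The bound can be finite when this
hypothesis fails. For example, let $\Cb(\theta)=\mathrm{diag}(\theta,1)$ and
$\Ch(\theta)=\mathrm{diag}(\theta,0)$, where $\theta>0$ has infinite mean; the
right-hand side of \eqref{eq:bound} is then $1$. A Dirac measure $\mu'$ gives
the fixed-parameter bound \cite[Lemma 2.2]{KLMU}. If both models have a common
measurable mean $\mathbf m(\bt)$, one adds it to $Y$ and the proof goes through
unchanged.
\end{remark}

\subsection{Comparison with other proofs}
The proof in \cite{KLMU} works with mixtures of centered Gaussian measures with
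covariance
\[
\begin{pmatrix}\Cb(\bt)&\bm\Sigma(\bt)\\ \bm\Sigma(\bt)^T&\Ch(\bt)\end{pmatrix}.
\]
After noting that these are couplings, it takes four further steps:
\begin{itemize}
\item[(i)] the cost is expanded into two squares and a cross term;
\item[(ii)] each term is shown to be integrable, by the moment assumption;
\item[(iii)] the terms are integrated, which gives the mean of
$\trace(\Cb+\Ch-2\bm\Sigma)$;
\item[(iv)] the block matrix with $\bm\Sigma=\Ch$ is shown to be SPSD, by
writing it as a sum of two SPSD matrices.
\end{itemize}
The decomposition in (iv) is the covariance form of the identity
$(Y+Z,Y)=(Y,Y)+(Z,0)$. Starting from the random vectors removes (iv), since no
joint covariance is prescribed and so none has to be shown admissible. It also
replaces (i)--(iii) by the integral of one nonnegative function, since $Y$
cancels before any expectation is taken. This cancellation is the reason why
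the moments of $\mu$ play no role.

Two other proofs can be assembled from the literature. The first reduces to a
fixed parameter by the convexity of $\dWas^2$ under mixing
\cite[Theorem 4.8]{Villani}. For a continuous parameter, this step is usually
justified by a measurable selection of optimal couplings; compare
\cite[Section 2.2]{DJZ}. The fixed-parameter bound must then still be proved.
This can be done by Lemma~\ref{lem:gauss}, or by combining the Frobenius bound
$\norm{C^{1/2}-\widehat C^{1/2}}_F$ on the distance \cite[Section 2.2]{BT} with
the Powers--St{\o}rmer inequality \cite{PS}. The second proof integrates
\cite[Lemma 1.12]{JP} to see that $\mu$ dominates $\widehat\mu$ in the convex
order. Strassen's theorem \cite{Strassen} then supplies a martingale coupling,
whose cost is the difference of the second moments if these are finite. Each
of these routes needs a Gaussian computation at least as long as
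Lemma~\ref{lem:gauss} and a general theorem on top of it. In our proof,
formula \eqref{eq:YZ} takes the place of that theorem.

\section{Tightness of the bound}\label{sec:tight}

In this section we assume, in addition to the hypotheses of
Theorem~\ref{thm:main}, that $\mu$ has a finite second moment. The averaged
matrices
\[
A:=\int_\Theta\Ch(\bt)\,\mu'(\mathrm d\bt),\qquad
B:=\int_\Theta\Rb(\bt)\,\mu'(\mathrm d\bt)
\]
are then finite and SPSD. The centered measures $\widehat\mu$ and $\mu$ have
covariances $A$ and $A+B$, and \eqref{eq:bound} reads
$\dWas(\mu,\widehat\mu)^2\le\trace(B)$. To decide when equality holds, we use
two familiar ideas: the optimality of orthogonal projections, see
\cite[Section 5]{MPZ}, and the exchange argument behind the monotonicity of
optimal couplings, see \cite[Chapter 5]{Villani}. We carry out both in full.

\begin{proposition}\label{prop:equality}
Equality holds in \eqref{eq:bound} if and only if $AB=0$.
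\end{proposition}

\begin{proof}
Suppose that $AB=0$, and let $P$ be the orthogonal projector onto the range of
$B$, so that $PA=0$ and $PB=B$. For any coupling $(X_1,X_2)$ of
$\mu,\widehat\mu$ we have $\E\norm{PX_2}_2^2=\trace(PA)=0$. Therefore
\[
\E\norm{X_1-X_2}_2^2\ge\E\norm{PX_1}_2^2=\trace(P(A+B))=\trace(B),
\]
and equality holds.

Conversely, suppose that $\dWas(\mu,\widehat\mu)^2=\trace(B)$. Take $Y,Z$ from
\eqref{eq:YZ} and put $X:=Y+Z$. Build $X',Y',Z'$ in the same way from an
independent copy $(\bt',\xi',\eta')$ of $(\bt,\xi,\eta)$, and set
\[
\Delta:=(X-X')^T(Y-Y').
\]
Define $(V,V'):=(Y',Y)$ if $\Delta<0$, and $(V,V'):=(Y,Y')$ otherwise.
Exchanging the two copies preserves their joint law and leaves $\Delta$
unchanged. Thus $\mathbb P(Y'\in F,\Delta<0)=\mathbb P(Y\in F,\Delta<0)$ for
every Borel set $F$, so both $V$ and $V'$ have law $\widehat\mu$. Since
\[
\norm{X-Y'}_2^2+\norm{X'-Y}_2^2=\norm{Z}_2^2+\norm{Z'}_2^2+2\Delta,
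\]
we obtain
\[
2\,\trace(B)\le\E\norm{X-V}_2^2+\E\norm{X'-V'}_2^2
=2\,\trace(B)+2\,\E\min(\Delta,0).
\]
Hence $\Delta\ge0$ almost surely.

With $U:=Y-Y'$ we have $\Delta=\norm{U}_2^2+U^T(Z-Z')$. Given
$(\bt,\bt',\xi,\xi')$, this variable is Gaussian with variance
$U^T(\Rb(\bt)+\Rb(\bt'))U$. A nonnegative Gaussian variable has variance zero,
so this expression vanishes almost surely. Given $(\bt,\bt')$, the vector $U$
is centered with covariance $\Ch(\bt)+\Ch(\bt')$. Taking expectations, we find
\begin{align*}
0&=\E\,\trace\big((\Ch(\bt)+\Ch(\bt'))(\Rb(\bt)+\Rb(\bt'))\big)\\
&\ge\E\,\trace\big(\Ch(\bt)\Rb(\bt')\big)
=\trace(AB)=\norm{A^{1/2}B^{1/2}}_F^2 .
\end{align*}
Here we used that a product of two SPSD matrices has nonnegative trace, and
that $\bt$ and $\bt'$ are independent. It follows that $A^{1/2}B^{1/2}=0$, and
so $AB=0$.
\end{proof}

For a fixed parameter the criterion is $\widehat C(C-\widehat C)=0$, which says
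that $\widehat C$ arises by deleting terms from a spectral decomposition of
$C$. This is the situation of \cite[Corollary 2.4 and Remark 2.5]{KLMU}, and
the proposition shows that there is no other case of equality.

\begin{example}
Let $\Cb(\bt)$ be positive definite for all $\bt$. Let $I$ be a nonempty proper
subset of $\{1,\dots,n\}$ with complement $J$, and consider the cross
approximation $\Ch:=\Cb(:,I)\,\Cb(I,I)^{-1}\Cb(I,:)$ used in \cite{KLMU}. The
residual vanishes outside the block $\Rb(J,J)$, which is a positive definite
Schur complement. Hence $B$ vanishes outside the positive definite block
$B(J,J)$, and $AB=0$ is equivalent to $A(:,J)=0$. As $A$ is SPSD, this is
equivalent to
\[
A(J,J)=\int_\Theta \Cb(J,I)\,\Cb(I,I)^{-1}\Cb(I,J)\,\mathrm d\mu'=0,
\]
that is, to $\Cb(\bt)(I,J)=0$ for $\mu'$-a.e.\ $\bt$. Gaussian and Mat\'ern
kernels at distinct nodes give positive definite matrices with positive
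entries. For their cross approximations, \eqref{eq:bound} is therefore strict.
\end{example}

\section{Conclusions}\label{sec:concl}

The trace bound for shallow Gaussian processes follows from the definition of
$\dWas$ once an exact sample is written as an approximate sample plus residual
noise. The argument applies to any parameter space and to singular covariances,
and it needs no moment assumption. When second moments are finite, the bound is
attained precisely if the averaged approximation and the averaged residual have
orthogonal ranges. Cross approximations of the usual kernels do not have this
property, and it would be useful to know whether the resulting gap can be
estimated at a cost linear in $n$.

\end{document}
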